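\documentclass[a4paper,12pt]{article}

\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bu}{\mathbf{u}}

\title{TU-games with utilities: a representation theorem and an axiomatization of the $\bu$-prenucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}

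\begin{document}

\maketitle

\begin{abstract}
TU-games with restricted cooperation are studied, where the feasible coalitions form a balanced family and the players come from an infinite set. We determine all solutions that satisfy four axioms, none of which mentions utilities: translation covariance, responsiveness, strict sharing and outsider consistency. Each such solution is generated by essentially unique utility functions, and combines lexicographic and separable convex minimization. Among these solutions the $\bu$-prenucleoli are exactly those for which every $n$-player game has a characterization set of at most $2n-2$ coalitions. Each of the others needs all $2^n-2$ coalitions on an open set of games. The percapita prenucleolus is the only one of these solutions that is anonymous, aggregate monotonic and a core selection.
\end{abstract}

\section{Introduction}

The prenucleolus \citep{Schmeidler1969} rests on two choices: the complaint of a coalition is measured by its excess, and the complaints are minimized lexicographically. The first choice has often been varied, for example in the percapita prenucleolus \citep{Grotte1970} and the $q$-prenucleolus \citep{Solymosi2019}. \citet{DornaiPinter2024} unified these variants for games with restricted cooperation. In their $\bu$-prenucleolus every coalition $S$ evaluates its excess by a continuous, strictly increasing utility function $u_S$. Their main result extends the theorem of \citet{Huberman1980} on characterization sets, that is, on subfamilies of coalitions that suffice to determine the solution.

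Two questions lie behind this theory. First, why should a solution be described by utility functions at all? Second, the prenucleolus of an $n$-player game is determined by $2n-2$ coalitions \citep{Brune1983,ReijniersePotters1998}. How far can the prenucleolus be generalized before such a reduction becomes impossible?

In this paper we answer both questions axiomatically. We consider solutions defined on all games whose feasible coalitions form a balanced family, with an infinite set of potential players. The central axiom is \emph{responsiveness}: if a change of the game causes a reallocation, then some coalition that gains has become stronger, or some coalition that loses has become weaker. The other axioms are translation covariance, a regularity condition called strict sharing, and a very special case of the reduced game property called outsider consistency. Our results are the following.

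\begin{itemize}
\item \emph{Representation} (Theorem \ref{th:main}). A solution satisfies the four axioms if and only if it is a $(\bu,\Z)$-prenucleolus. Here $\bu$ is a utility function and $\Z$ is a system of disjoint intervals of the utility scale. Complaints in the same interval are added up after a change of scale, and all other complaints are compared lexicographically. The pair $(\bu,\Z)$ is essentially unique.

\item \emph{Characterization sets} (Theorem \ref{th:char}). A solution satisfying the four axioms is either a $\bu$-prenucleolus, and then $2n-2$ coalitions always suffice, or for every $n\geq 3$ it needs all $2^n-2$ coalitions on a nonempty open set of games. Under these axioms the class of \citeauthor{DornaiPinter2024} is therefore the largest one in which every game can be reduced. This axiomatizes that class.

\item \emph{The percapita prenucleolus} (Theorem \ref{th:pc}). It is the only solution that satisfies the four axioms and is anonymous, aggregate monotonic and a core selection.
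\end{itemize}

Let us compare these results with earlier axiomatizations. \citet{Sobolev1975} characterized the prenucleolus by the reduced game property, also with infinitely many potential players, and \citet{Katsev2013} treated restricted cooperation. \citet{MaschlerPottersTijs1992} axiomatized the general nucleolus, but there the dissatisfaction functions belong to the data of the problem. \citet{Kleppe2016} and \citet{Calleja2020} characterized weighted prenucleoli by axioms that contain the weights. For restricted cooperation, \citet{Naumova2013} compared lexicographic and additive solutions generated by given functions. In our results the utilities are derived from the axioms, and so is the way they are aggregated.

In this respect our models are the representation theorems of \citet{Young1987} for claims problems, \citet{Lensberg1987} for bargaining and \citet{Csiszar1991} for linear inverse problems. Responsiveness plays the role that the absence of the population paradox plays in apportionment \citep{BalinskiYoung1982}. The intervals in $\Z$ are analogous to the ordinal sums of \citet{MostertShields1957}. The difficulty particular to games is that coalitions overlap, so their payoffs cannot be varied independently. We overcome it by an induction on the number of linear dependencies among the feasible coalitions (Proposition \ref{prop:key}).

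The paper is organized as follows. Section \ref{sec:pre} fixes the notation and Section \ref{sec:axioms} states the axioms. In Section \ref{sec:uZ} we define the $(\bu,\Z)$-prenucleolus and show that it is nonempty and satisfies the axioms. In Section \ref{sec:util} we construct the utility functions from the axioms, and in Section \ref{sec:rep} we prove the representation theorem. Sections \ref{sec:char} and \ref{sec:pc} deal with characterization sets and with the percapita prenucleolus. Section \ref{sec:ex} shows that the four axioms are independent, and the last section concludes.

\section{Preliminaries}\label{sec:pre}

Let $U$ be an infinite set of potential players. A \emph{coalition} is a nonempty finite subset $S$ of $U$. Its characteristic vector is $\chi_S$, and $x(S):=\sum_{i\in S}x_i$. For a player set $N$ with $2\leq |N|<\infty$, let $\mathcal{P}^*(N)$ be the family of its nonempty proper subsets.

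A \emph{weight system} on a nonempty family $\B\subseteq\mathcal{P}^*(N)$ is a vector $(\lambda_S)_{S\in\B}$ of positive numbers such that $\sum_{S\in\B}\lambda_S\chi_S=c\chi_N$ for some $c$. We do not normalize $c$. The family is \emph{balanced} if it has a weight system. The \emph{rank} of a family of coalitions is the rank of its characteristic vectors, and its \emph{nullity} is its cardinality minus its rank. A family of nullity zero is \emph{independent}.

A \emph{game} $v$ consists of a player set $N$, a balanced family $\A^*\subseteq\mathcal{P}^*(N)$ of \emph{feasible} coalitions, and real worths $v(S)$ for $S\in\A^*\cup\{N\}$. For every other coalition we put $v(S):=-\infty$. The game is \emph{classical} if $\A^*=\mathcal{P}^*(N)$. For $z\in\R^N$ let $(v+z)(S):=v(S)+z(S)$. The set of preimputations is $I^*(v):=\{x\in\R^N\colon x(N)=v(N)\}$, and the excess of $S$ at $x$ is $e(S,x):=v(S)-x(S)$. A \emph{solution} $\sigma$ assigns a nonempty set $\sigma(v)\subseteq I^*(v)$ to every game $v$.

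A \emph{transfer} is a vector $y\in\R^N$ with $y(N)=0$. Its \emph{gainers} are the feasible coalitions with $y(S)>0$, and its \emph{losers} are those with $y(S)<0$. It is \emph{null} if it has neither. By Stiemke's theorem of the alternative, balancedness of $\A^*$ means that every non-null transfer has both a gainer and a loser. Every transfer has the same gainers and losers as some rational transfer.

A \emph{utility function} is a family $\bu=(u_S)$ of increasing homeomorphisms of $\R$, one for each coalition $S\subseteq U$. We call $\ell_S(x):=u_S(e(S,x))$ the \emph{level} of $S$ at $x$. The \emph{$\bu$-prenucleolus} consists of the preimputations that lexicographically minimize the non-increasingly ordered vector of the levels of the feasible coalitions. \citet{DornaiPinter2024} allow any common range for the functions $u_S$. This range is an open interval, so taking it to be $\R$ loses nothing. They also show that the $\bu$-prenucleolus is nonempty exactly when $\A^*$ is balanced, which explains our domain. We use the following form of the criterion of \citet{Kohlberg1971}.

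\begin{theorem}[\citealp{MaschlerPottersTijs1992,DornaiPinter2024}]\label{th:Kohlberg}
A preimputation $x$ belongs to the $\bu$-prenucleolus if and only if for every $t\in\R$ the family $\{S\in\A^*\colon \ell_S(x)\geq t\}$ is empty or balanced.
\end{theorem}

A nonzero vector of a subspace $W\subseteq\R^m$ is \emph{elementary} if its support is minimal. A vector $a$ \emph{conforms} to $b$ if $a_jb_j>0$ whenever $a_j\neq0$.

\begin{lemma}[\citealp{Rockafellar1969}]\label{lem:elem}
Up to scalar multiples $W$ has finitely many elementary vectors, and each of them has at least $\dim W-1$ zero coordinates. Every nonzero vector of $W$ is a sum of elementary vectors that conform to it.
\end{lemma}

\section{The axioms}\label{sec:axioms}

A feasible coalition $S$ is \emph{indispensable} if $\A^*\setminus\{S\}$ has no balanced subfamily. This is the case if $S$ is the only feasible coalition containing some player. If $\A^*$ is independent, then all of its members are indispensable.

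\begin{definition}\label{def:axioms}
A solution $\sigma$ is \emph{admissible} if it satisfies the following four axioms.

\smallskip\noindent
\emph{Translation covariance.} $\sigma(v+z)=\sigma(v)+z$ for every game $v$ on $N$ and every $z\in\R^N$.

\smallskip\noindent
\emph{Responsiveness.} Let $v,w$ be games on $N$ with $v(N)=w(N)$, and let $x\in\sigma(v)$, $x'\in\sigma(w)$. If $x(S)\neq x'(S)$ for some $S$ that is feasible in $v$ or in $w$, then there is a coalition $T$ such that
\[
x'(T)>x(T)\text{ and }w(T)>v(T),\quad\text{or}\quad x'(T)<x(T)\text{ and }w(T)<v(T).
\]

\noindent
\emph{Strict sharing.} Let $S$ be indispensable in $v$, let $v_\tau$ arise from $v$ by changing the worth of $S$ to $\tau\in\R$, and let $x_\tau\in\sigma(v_\tau)$. Then the payoff $x_\tau(S)$ and the excess $\tau-x_\tau(S)$ are strictly increasing in $\tau$, and both are unbounded from above and from below.

\smallskip\noindent
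\emph{Outsider consistency.} Let $N$ and $M$ be disjoint coalitions, and let $w$ be a game on $N\cup M$ whose feasible coalitions are $M$ and the members of a family $\A^*\subseteq\mathcal{P}^*(N)$. If $x\in\sigma(w)$, then $x|_N\in\sigma(v)$, where $v$ is the game on $N$ with feasible family $\A^*$, $v(S)=w(S)$ for $S\in\A^*$, and $v(N)=x(N)$.
\end{definition}

In responsiveness the two games may have different feasible families, and becoming feasible counts as becoming stronger. When only one worth $v(S)$ is raised, the axiom makes two familiar demands. The coalition $S$ does not lose, as in the weak monotonicity of \citet{Zhou1991}. If its payoff stays the same, then so do the payoffs of all feasible coalitions, as in the non-bossiness of \citet{Satterthwaite1981}.

Strict sharing says that a change in the worth of an indispensable coalition is passed on to it partly but never fully, and that neither part is capped. Outsider consistency is the reduced game property of \citet{DavisMaschler1965} in the case where the leaving players cannot cooperate with the remaining ones, except in the grand coalition.

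\begin{remark}\label{rem:basic}
Let $\sigma$ be admissible. Responsiveness with $w=v$ and translation covariance show that $\sigma(v)$ consists of any one of its elements plus all null transfers. In particular, $\sigma$ is single-valued on classical games. The two increasing functions in strict sharing add up to $\tau$, so they are continuous. Hence they are homeomorphisms of $\R$.
\end{remark}

\section{The $(\bu,\Z)$-prenucleolus}\label{sec:uZ}

\begin{definition}
A \emph{zone system} $\Z$ is a possibly empty collection of pairwise disjoint nonempty open intervals $I\subseteq\R$, called \emph{zones}, each equipped with an increasing homeomorphism $g_I\colon I\to(0,\infty)$. A number that lies in no zone is \emph{hard}.
\end{definition}

We write $s\prec t$ if $s<t$ and no zone contains both $s$ and $t$. For $c>0$ let $c\odot t:=g_I^{-1}(c\,g_I(t))$ if $t\in I$, and $c\odot t:=t$ if $t$ is hard. The map $t\mapsto c\odot t$ is an increasing bijection of $\R$.

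Fix a utility function $\bu$, a zone system $\Z$, a game $v$ and $x\in I^*(v)$. For a transfer $y$, let $m$ be the highest level at $x$ of a gainer of $y$. The \emph{pressure} for $y$ is
\[
P_x(y):=
\begin{cases}
-\infty & \text{if $y$ has no gainer,}\\
m & \text{if $m$ is hard,}\\
g_I^{-1}\Big(\sum\limits_{S\text{ gainer},\ \ell_S(x)\in I} y(S)\,g_I(\ell_S(x))\Big) & \text{if $m$ lies in the zone $I$.}
\end{cases}
\]

\begin{definition}
The \emph{$(\bu,\Z)$-prenucleolus} of a game $v$ is
\[
N^*_{\bu,\Z}(v):=\{x\in I^*(v)\colon P_x(y)=P_x(-y)\text{ for every transfer }y\}.
\]
\end{definition}

\begin{lemma}\label{lem:special}
\begin{enumerate}[(a)]
\item If $\Z=\emptyset$, then $N^*_{\bu,\Z}$ is the $\bu$-prenucleolus.
\item If all levels at $x\in I^*(v)$ lie in one zone $I$, then $x\in N^*_{\bu,\Z}(v)$ if and only if $(g_I(\ell_S(x)))_{S\in\A^*}$ is a weight system.
\end{enumerate}
\end{lemma}

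\begin{proof}
(a) We have $P_x(y)>P_x(-y)$ if and only if some family $\{S\in\A^*\colon\ell_S(x)\geq t\}$ contains a gainer and no loser of $y$. Now apply Stiemke's theorem and Theorem \ref{th:Kohlberg}.

(b) Both conditions say that $\sum_{S\in\A^*}y(S)g_I(\ell_S(x))=0$ for all transfers $y$.
\end{proof}

\begin{example}
Let every $u_S$ be the identity. Without zones we get the prenucleolus. The single zone $\R$ with $g=\exp$ gives the minimizers of $\sum_S\exp(e(S,x))$, a solution of the convex type studied by \citet{CharnesKortanek1970}. The single zone $(0,\infty)$ with $g(t)=t$ gives a solution that minimizes the sum of the squares of the positive excesses, and equals the prenucleolus when the core is nonempty.
\end{example}

\begin{lemma}\label{lem:pressure}
Fix a transfer $y$.
\begin{enumerate}[(a)]
\item The pressure for $y$ does not decrease if levels of gainers are raised or if new gainers become feasible. It strictly increases if there is a gainer and the levels of all gainers are strictly raised.
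\item Let the family of gainers be fixed and nonempty. Along a sequence of level vectors, the pressure is bounded, tends to $+\infty$, or tends to $-\infty$ exactly when the highest level $m$ of a gainer does.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pressure equals $m$ or lies in the zone of $m$. Let $m'\geq m$ be the new highest level. If $m\prec m'$, the pressure strictly increases. If $m=m'$ is hard, the pressure is unchanged, and this cannot occur when all levels are strictly raised. If $m$ and $m'$ lie in the same zone, both claims follow from the formula.

(b) The pressure lies between $a\odot m$ and $b\odot m$, where $a$ is the minimum and $b$ is the sum of $y(S)$ over the gainers.
\end{proof}

The next proof follows the lexicographic center algorithm of \citet{MaschlerPelegShapley1979}, except that a convex program is solved whenever the algorithm enters a zone.

\begin{proposition}\label{prop:nonempty}
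$N^*_{\bu,\Z}(v)\neq\emptyset$ for every game $v$.
\end{proposition}

\begin{proof}
Let $X\subseteq I^*(v)$ be a nonempty affine subspace with direction space $Y$. Call $x\in X$ \emph{$X$-stable} if $P_x(y)=P_x(-y)$ for all $y\in Y$. We show by induction on $\dim X$ that an $X$-stable point exists. Let $\F_X$ be the family of feasible coalitions whose payoff is not constant on $X$. If $\F_X=\emptyset$, every point is $X$-stable. Otherwise let $m_X(x):=\max_{S\in\F_X}\ell_S(x)$. We first observe that
\begin{equation}\label{eq:obs}
\text{if $x$ is $X$-stable and $x'\in X$, then $m_X(x')\prec m_X(x)$ is impossible.}
\end{equation}
Indeed, otherwise a coalition attaining $m_X(x)$ would be a gainer of $y=x'-x$, while every loser would have a level below $m_X(x')$ at $x$. This would give $P_x(-y)<P_x(y)$.

For a weight system $\lambda$ the sum $\sum_S\lambda_Se(S,x)$ is constant on $X$. So the excess vectors of the points of a sublevel set of $m_X$ form a compact set. Hence $m_X$ attains its minimum $t$ at some $x^\circ\in X$. We now choose $\bar x\in X$ and a nonempty family $\D\subseteq\F_X$.

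Case 1: $t$ is hard. Let $\bar x$ be a minimizer of $m_X$ for which $\D:=\{S\in\F_X\colon\ell_S(\bar x)=t\}$ is smallest. Every $y\in Y$ that does not vanish on $\D$ has both a gainer and a loser in $\D$. Otherwise a small step in direction $y$ or $-y$ would decrease either $t$ or $\D$.

Case 2: $t$ lies in a zone $I$. Extend $g_I$ by $0$ below $I$ and by $+\infty$ above $I$, and let
\[
\Phi(x):=\sum_{S\in\F_X}\int_{e(S,x^\circ)}^{e(S,x)}g_I(u_S(r))\,dr,\qquad x\in X.
\]
This is a lower semicontinuous convex function with values in $(-\infty,+\infty]$. It is constant in null directions. In every other direction it tends to $+\infty$, since the term of a loser grows superlinearly or becomes infinite, while the other terms decrease at most linearly. Therefore $\Phi$ has a minimizer $\bar x$. No member of $\F_X$ has level $\sup I$ at $\bar x$, for then the derivative of $\Phi$ towards $x^\circ$ would be $-\infty$. So $t\leq m_X(\bar x)<\sup I$, the family $\D:=\{S\in\F_X\colon\ell_S(\bar x)\in I\}$ is nonempty, and the first order condition reads
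\[
\sum_{S\in\D}y(S)\,g_I(\ell_S(\bar x))=0\qquad\text{for all }y\in Y.
\]

In both cases $\ell_S(\bar x)\prec t$ for all $S\in\F_X\setminus\D$. The affine subspace $X':=\{x\in X\colon x(S)=\bar x(S)\ \forall S\in\D\}$ has smaller dimension than $X$, so it has an $X'$-stable point $x$. For $S\in\F_X\setminus\D$ we still have $\ell_S(x)\prec t$. This is clear if $S\notin\F_{X'}$, and otherwise it follows from \eqref{eq:obs} applied to $X'$ and $\bar x$.

Let $y\in Y$. If $y$ vanishes on $\D$, then $P_x(y)=P_x(-y)$ by $X'$-stability. If not, both pressures are determined by the members of $\D$, and they are equal by Case 1 or Case 2. Hence $x$ is $X$-stable.
\end{proof}

\begin{proposition}\label{prop:suff}
Every $(\bu,\Z)$-prenucleolus is admissible.
\end{proposition}

\begin{proof}
Translation covariance holds because the definition involves only the excesses. Outsider consistency follows by extending transfers on $N$ by zero to $M$.

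\emph{Responsiveness.} Let $d:=x'-x$, and suppose that no coalition $T$ as in the axiom exists. Then every gainer of $d$ in $w$ is feasible in $v$, and has a strictly higher level in $(v,x)$ than in $(w,x')$. Likewise every loser of $d$ in $v$ is feasible in $w$, and has a strictly higher level in $(w,x')$. Let $P$ and $P'$ denote the pressures in $(v,x)$ and $(w,x')$. By Lemma \ref{lem:pressure}(a),
\[
P'(d)\leq P(d)=P(-d)\leq P'(-d)=P'(d).
\]
The first inequality is strict if $d$ has a gainer in $v$, and the second is strict if $d$ has a loser in $w$. So $d$ has neither, and by balancedness it is null in both games.

\emph{Strict sharing.} Let $S$ be indispensable. By Gordan's theorem of the alternative there is a transfer $y^\circ$ for which all other feasible coalitions are losers. Its only gainer is $S$.

Let $\tau<\tau'$ and $d:=x_{\tau'}-x_\tau$. If $d(S)\leq0$, then $d$ is null by responsiveness. Then the pressure for $y^\circ$ has increased and the pressure for $-y^\circ$ has not changed, a contradiction. So $d(S)>0$. If the excess of $S$ had not increased, the pressure for $d$ would not have increased, while the pressure for $-d$ would have strictly increased. This is again a contradiction. Thus both functions are strictly increasing.

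Now let $\tau_k\to+\infty$ or $\tau_k\to-\infty$, and put $d_k:=x_{\tau_k}-x_0$. If the vectors $(d_k(T))_{T\in\A^*}$ were bounded, the pressure for $-y^\circ$ would be bounded and the pressure for $y^\circ$ would not. So they are unbounded. By Lemma \ref{lem:elem}, along a subsequence there is a non-null transfer $y$ with $y(T)d_k(T)\to+\infty$ for each of its gainers and losers $T$. Apart from $S$, the levels of its gainers tend to $-\infty$ and the levels of its losers tend to $+\infty$. By Lemma \ref{lem:pressure}(b), the pressures for $y$ and $-y$ can stay equal only if $S$ is a gainer whose level tends to $+\infty$ or a loser whose level tends to $-\infty$. In either case both the payoff and the excess of $S$ are unbounded along $(\tau_k)$.
\end{proof}

\section{The construction of the utility functions}\label{sec:util}

In this section and the next, $\sigma$ is a fixed admissible solution. We call a game $a$ on $N$ an \emph{equilibrium} if $a(N)=0$ and $0\in\sigma(a)$. By translation covariance, $x\in\sigma(v)$ if and only if $v-x$ is an equilibrium. So it is enough to describe the equilibria.

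The first lemma compares equilibria on different player sets. The second supplies the families we compare with.

\begin{lemma}\label{lem:cross}
Let $a$ and $b$ be equilibria on $N$ and $N'$, and let $y\in\R^{N\cup N'}$ satisfy $y(N)=y(N')=0$. Let $\Sc$ be the family of coalitions that are feasible in $a$ or in $b$ and have $y(S)\neq0$. If $\Sc\neq\emptyset$, then it is impossible that for all $S\in\Sc$
\[
y(S)>0\Rightarrow a(S)>b(S)\qquad\text{and}\qquad y(S)<0\Rightarrow a(S)<b(S).
\]
\end{lemma}

\begin{proof}
Let $N''$ consist of $N\cup N'$ and one new player, and extend $y$ so that $y(N'')=0$. Put $M:=N''\setminus N$, and note that $y(M)=0$. Extend $a$ to a game $\hat a$ on $N''$ with $\hat a(N'')=0$ by adding $M$ to the feasible family. The coalition $M$ is indispensable, so by Remark \ref{rem:basic} we can choose $\hat a(M)$ such that $x(M)=0$ for $x\in\sigma(\hat a)$. By outsider consistency $x|_N\in\sigma(a)$. Hence $x$ is null and $\hat a$ is an equilibrium. Extend $b$ to an equilibrium $\hat b$ on $N''$ in the same way.

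For $\varepsilon>0$ we have $0\in\sigma(\hat a)$ and $\varepsilon y\in\sigma(\hat b+\varepsilon y)$. If the displayed implications hold and $\varepsilon$ is small, then no coalition with $y(T)>0$ is worth more in $\hat b+\varepsilon y$ than in $\hat a$, and no coalition with $y(T)<0$ is worth less. This contradicts responsiveness.
\end{proof}

\begin{lemma}\label{lem:compl}
Let $Q$ be a coalition, and let $\Sc$ be a family of nonempty subsets of $Q$ with positive rational weights $\lambda_S$. There are a player set $N\supsetneq Q$ and a family $\B$ with $\Sc\subseteq\B\subseteq\mathcal{P}^*(N)$, called a \emph{completion} of $(\Sc,\lambda)$ over $Q$, such that
\begin{enumerate}[(a)]
\item $\lambda$ extends to a rational weight system on $\B$;
\item $\B$ and $\Sc$ have the same nullity;
\item every $y\in\R^Q$ with $\sum_{S\in\Sc}\lambda_Sy(S)=0$ extends to a transfer on $N$ that vanishes on all members of $\B\setminus\Sc$.
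\end{enumerate}
\end{lemma}

\begin{proof}
After scaling we may assume that the weights are integers. Let $d_i:=\sum_{S\in\Sc,\,i\in S}\lambda_S$, and choose an integer $m\geq2$ larger than every $d_i$. Let $M=\{p_1,\dots,p_m\}$ be a set of new players, let $N:=Q\cup M$, and add to $\Sc$ the coalitions
\[
R_j:=(M\setminus\{p_j\})\cup\{i\in Q\colon j\leq m-1-d_i\},\qquad j=1,\dots,m,
\]
each with weight $1$. Every player now has total weight $m-1$, which proves (a). The sets $M\setminus\{p_j\}$ are independent. This proves (b), and it allows us to choose $y$ on $M$ so that $y(R_j)=0$ for all $j$. Then $(m-1)y(N)=\sum_{S\in\Sc}\lambda_Sy(S)=0$.
\end{proof}

Next we read off the utilities from the games with independent feasible families.

\begin{lemma}\label{lem:scale}
There are a utility function $\bu$ and increasing homeomorphisms $\rho_q$ of $\R$, indexed by the positive rationals and satisfying $\rho_{qr}=\rho_q\circ\rho_r$, with the following property. If $\B$ is an independent family on $N$ with a rational weight system $\lambda$, then the equilibria with feasible family $\B$ are exactly the games $a$ given by
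\begin{equation}\label{eq:curve}
a(N)=0,\qquad u_S(a(S))=\rho_{\lambda_S}(t)\quad(S\in\B),
\end{equation}
where $t\in\R$.
\end{lemma}

\begin{proof}
\emph{Step 1: the equilibria on $\B$ form a curve.} For a game $v$ with feasible family $\B$ and $v(N)=0$, let $\kappa(v):=\sum_{S\in\B}\lambda_Sv(S)$. By independence, two such games differ by a transfer if and only if they have the same $\kappa$. So for each $\kappa\in\R$ there is exactly one equilibrium $a^\kappa$ with this value. Varying the worth of a single coalition $S$, we see from strict sharing and Remark \ref{rem:basic} that $\kappa\mapsto a^\kappa(S)$ is an increasing homeomorphism of $\R$. Hence for distinct $S,T\in\B$ there is an increasing homeomorphism $\varphi^{\B}$ with $a^\kappa(T)=\varphi^{\B}(a^\kappa(S))$ for all $\kappa$.

\emph{Step 2: $\varphi^{\B}$ depends only on $S$, $T$ and their weights $q=\lambda_S$, $r=\lambda_T$.} Let $\B'$ on $N'$ be another independent balanced family containing $S$ and $T$ with these weights. Let $\B''$ be a completion of $\{S,T\}$ with these weights over $N\cup N'$. By independence there is a $y\in\R^N$ with $y(S)=r$, $y(T)=-q$ that vanishes on the other members of $\B$. It satisfies $y(N)=0$. Extend it by zero to $N\cup N'$, and then as in Lemma \ref{lem:compl}(c).

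If $\varphi^{\B}(s)<\varphi^{\B''}(s)$ for some $s$, then $\varphi^{\B}(s')<\varphi^{\B''}(s)$ for some $s'>s$. The corresponding two equilibria contradict Lemma \ref{lem:cross}. The opposite inequality is excluded in the same way. So $\varphi^{\B}=\varphi^{\B''}$, and likewise $\varphi^{\B'}=\varphi^{\B''}$.

\emph{Step 3: a common scale.} For weighted coalitions $\alpha=(S,q)$ and $\beta=(T,r)$ with $S\neq T$, denote the map of Step 2 by $\varphi_{\beta\alpha}$. It exists for all positive rationals $q,r$ by Lemma \ref{lem:compl}. Its inverse is $\varphi_{\alpha\beta}$, and it does not change if both weights are multiplied by the same rational. Completing a triple shows that $\varphi_{\gamma\beta}\varphi_{\beta\alpha}=\varphi_{\gamma\alpha}$ whenever the three coalitions are distinct and independent.

For arbitrary $\alpha,\beta$, possibly with $S=T$, let $\psi_{\beta\alpha}:=\varphi_{\beta\pi}\varphi_{\pi\alpha}$, where $\pi$ is a weighted singleton outside $S\cup T$. If $\pi'$ is another one, on a different player, then
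\[
\varphi_{\beta\pi'}\varphi_{\pi'\alpha}=\varphi_{\beta\pi}\varphi_{\pi\pi'}\varphi_{\pi'\pi}\varphi_{\pi\alpha}=\varphi_{\beta\pi}\varphi_{\pi\alpha}.
\]
Two choices on the same player can be compared through a third one. So $\psi_{\beta\alpha}$ does not depend on $\pi$. It equals $\varphi_{\beta\alpha}$ if $S\neq T$, and it is invariant under a common scaling of the weights. Using one $\pi$ for three weighted coalitions, we get $\psi_{\gamma\beta}\psi_{\beta\alpha}=\psi_{\gamma\alpha}$ without any restriction.

Fix a coalition $S_0$, and put $u_S:=\psi_{(S_0,1)(S,1)}$ and $\rho_q:=\psi_{(S_0,q)(S_0,1)}$. Scale invariance gives $\rho_{qr}=\rho_q\circ\rho_r$. If $a$ is an equilibrium on $\B$, then $t:=\psi_{(S_0,1)(S,\lambda_S)}(a(S))$ is the same for all $S\in\B$, and
\[
\rho_{\lambda_S}(t)=\psi_{(S_0,\lambda_S)(S,\lambda_S)}(a(S))=u_S(a(S)).
\]
By Step 1 every real $t$ occurs.
\end{proof}

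From now on levels refer to this $\bu$. The next proposition is the main step of the proof. It passes from independent families to all balanced families.

\begin{proposition}\label{prop:key}
For every balanced family $\B$, every rational weight system $\lambda$ on it and every $t\in\R$, the game \eqref{eq:curve} is an equilibrium.
\end{proposition}

\begin{proof}
We use induction on the nullity $k$ of $\B$, for all player sets simultaneously. Lemma \ref{lem:scale} is the case $k=0$. Let $k\geq1$, let $r$ be the rank of $\B$, and let $\sum_{S\in\B}\lambda_S\chi_S=c\chi_N$.

Call a member of $\B$ \emph{free} if it occurs in no linear dependency among the characteristic vectors. The non-free members have rank at least $2$, since there is a dependency and two distinct coalitions are always independent. So there are at most $r-2$ free members. Deleting a non-free member lowers the nullity.

Take a new player $p$, and let $N':=N\cup\{p\}$, $\B':=\B\cup\{\{p\}\}$ and $\lambda_{\{p\}}:=c$. This is a weight system on $\B'$, and $\B'$ has nullity $k$. Let $a$ be the game \eqref{eq:curve} for $\B'$, and let $x\in\sigma(a)$. If $x$ is null, then $a$ is an equilibrium, and outsider consistency finishes the proof. Suppose for contradiction that $x$ is not null.

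Consider the spaces
\[
W':=\{(y(S))_{S\in\B'}\colon y\in\R^{N'},\ y(N')=0\},\qquad W:=\{(y(S))_{S\in\B}\colon y\in\R^N\}.
\]
Every transfer on $N'$ satisfies $cy_p=-\sum_{S\in\B}\lambda_Sy(S)$. So forgetting the coordinate $\{p\}$ is an isomorphism from $W'$ onto $W$, and both have dimension $r$. We choose a non-null transfer $y$ on $N'$ by Lemma \ref{lem:elem}.

Case 1: $x_p\neq0$. Let $y$ induce an elementary vector of $W'$ that conforms to $(x(S))_{S\in\B'}$ and has $y_p\neq0$.

Case 2: $x_p=0$. Let $y$ induce an elementary vector of $W$ that conforms to $(x(S))_{S\in\B}$.

In both cases $y$ vanishes on at least $r-1$ members of $\B$, hence on a non-free member. So $\Sc:=\{S\in\B'\colon y(S)\neq0\}$ has nullity less than $k$. Moreover, $y(S)x(S)>0$ for every $S\in\Sc$, with the possible exception of $S=\{p\}$ in Case 2.

Take a completion of $(\Sc,\lambda)$ over $N'$. Since $\sum_{S\in\Sc}\lambda_Sy(S)=cy(N')=0$, we can extend $y$ as in Lemma \ref{lem:compl}(c). By the induction hypothesis, for every $s\in\R$ the game $b^s$ given by \eqref{eq:curve} for the completion and the parameter $s$ is an equilibrium. The game $a-x$ is also an equilibrium, and
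\[
b^t(S)-(a-x)(S)=x(S)\qquad\text{for all }S\in\Sc.
\]
Each $b^s(S)$ is continuous and strictly increasing in $s$. Choose $s$ close to $t$, with $(s-t)y_p>0$ if $y_p\neq0$. Then $y(S)\big(b^s(S)-(a-x)(S)\big)>0$ for all $S\in\Sc$, including $\{p\}$ if it belongs to $\Sc$. This contradicts Lemma \ref{lem:cross}.
\end{proof}

\section{The representation theorem}\label{sec:rep}

We now obtain the zones from the maps $\rho_q$. Denote three players by $1,2,3$, and let
\[
\B_0:=\{\{1\},\{2\},\{1,2\},\{3\}\}.
\]
In this order, the weight systems on $\B_0$ are the vectors $(\mu,\mu,\nu,\mu+\nu)$ with $\mu,\nu>0$.

\begin{lemma}\label{lem:zones}
Call $t$ \emph{hard} if $\rho_2(t)=t$, and call the components of the open set of the other numbers \emph{zones}. Every $\rho_q$ fixes every hard number and maps every zone onto itself. For each zone $I$ there is a nondecreasing continuous surjection $g_I\colon I\to(0,\infty)$ such that $g_I(\rho_q(t))=q\,g_I(t)$ for all $q$ and all $t\in I$.
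\end{lemma}

\begin{proof}
Suppose that $q>1$ and $\rho_q(t)<s<t$. By Proposition \ref{prop:key} there is an equilibrium $a$ on $\B_0$ with levels $(t,t,\rho_{q-1}(t),\rho_q(t))$, and an equilibrium $b$ on $\{\{1\},\{2\},\{3\}\}$ with levels $(s,s,s)$. With $y=(1,0,-1)$ they contradict Lemma \ref{lem:cross}. So $\rho_q(t)\geq t$ for $q>1$, and therefore $\rho_q(t)$ is nondecreasing in $q$.

It follows that a number fixed by one $\rho_q$ with $q\neq1$ is fixed by all of them. Hence all $\rho_q$ fix the hard numbers and preserve the zones, and $\rho_q(t)$ is strictly increasing in $q$ if $t$ lies in a zone $I$. As $k\to\pm\infty$, the sequence $\rho_{2^k}(t)$ tends to the endpoints of $I$, because a finite limit is hard.

Fix $t_I\in I$, and let $g_I(t):=\sup\{q\colon\rho_q(t_I)\leq t\}\in(0,\infty)$. This function is nondecreasing, $g_I(t_I)=1$, and $g_I(\rho_q(t))=q\,g_I(t)$. Its range contains all positive rationals, so it is continuous and surjective.
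\end{proof}

We do not know yet that $g_I$ is strictly increasing. This will be deduced from the next lemma.

\begin{lemma}\label{lem:neutral}
Let $a$ be an equilibrium on $N$ with levels $\ell_S:=u_S(a(S))$, and let $y$ be a non-null rational transfer. Let $m^+$ and $m^-$ be the highest levels of a gainer and of a loser of $y$. Then either $m^+=m^-$ is hard, or both lie in the same zone $I$ and
\begin{equation}\label{eq:sum}
\sum_{S\in\A^*,\ \ell_S\in I}y(S)\,g_I(\ell_S)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. We will find a family $\Sc$ consisting of some gainers and all losers, positive rationals $\lambda_S$ with $\sum_{S\in\Sc}\lambda_Sy(S)=0$, and $t\in\R$, such that
\begin{equation}\label{eq:test}
\ell_S>\rho_{\lambda_S}(t)\ \text{ for the gainers in }\Sc,\qquad \ell_S<\rho_{\lambda_S}(t)\ \text{ for the losers.}
\end{equation}
Given these, take a completion of $(\Sc,\lambda)$ over $N$, extend $y$ by Lemma \ref{lem:compl}(c), and let $b$ be the equilibrium of Proposition \ref{prop:key} on the completion. The gainers outside $\Sc$ have worth $-\infty$ in $b$. So $a$ and $b$ contradict Lemma \ref{lem:cross}.

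After replacing $y$ by $-y$ if necessary, we are in one of two cases.

Case 1: $m^+$ is hard and $m^-<m^+$. Let $\Sc$ consist of the losers, each with weight $1$, and one gainer of level $m^+$, with the rational weight $q$ that makes $\sum_{S\in\Sc}\lambda_Sy(S)=0$. For $m^-<t<m^+$ we have $\rho_q(t)<\rho_q(m^+)=m^+$, so \eqref{eq:test} holds.

Case 2: $m^+$ lies in a zone $I$, $m^-<\sup I$, and the left-hand side of \eqref{eq:sum} is positive. Extend $g_I$ by $0$ below $I$. Let $\Sc$ consist of the losers and the gainers with level in $I$. Choose positive rationals $\lambda_S<g_I(\ell_S)$ for these gainers and $\lambda_S>g_I(\ell_S)$ for the losers, so close to these bounds that $\sum_{S\in\Sc}\lambda_Sy(S)>0$. Then increase the weight of one loser until the sum is zero. Take $t\in I$ with $g_I(t)=1$. Since $g_I(\rho_{\lambda_S}(t))=\lambda_S$ and $g_I$ is nondecreasing, \eqref{eq:test} holds.
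\end{proof}

\begin{lemma}\label{lem:strict}
Every $g_I$ is strictly increasing.
\end{lemma}

\begin{proof}
Suppose that $g:=g_I$ has the constant value $\gamma$ on a nondegenerate interval $J\subseteq I$. All but countably many values of $g$ are taken only once. So there are $s,s'\in I$ with $g(s)+g(s')=\gamma$ such that each of the values $g(s)$, $g(s')$ is taken only once. For $t\in J$ let $a^t$ be the game on $\B_0$ with $a^t(\{1,2,3\})=0$ whose levels $\ell_S$ at $0$ are $(s,s,s',t)$. Then $(g(\ell_S))$ is a weight system. We show that every $a^t$ is an equilibrium. This contradicts strict sharing, since $\{3\}$ is indispensable.

Suppose that $x\in\sigma(a^t)$ is not null, and let $y$ be a rational transfer with the same gainers and losers as $x$. Let $\ell'_S$ be the levels in the equilibrium $a^t-x$. Then $\ell'_S<\ell_S$ for the gainers and $\ell'_S>\ell_S$ for the losers. So in Lemma \ref{lem:neutral} we have $m^+<\sup I$ and $m^->\inf I$, and therefore both lie in $I$. With $g$ extended by $0$ below $I$, equation \eqref{eq:sum} and the weight system give
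\[
\sum_{S\in\B_0,\ y(S)\neq0}y(S)\big(g(\ell'_S)-g(\ell_S)\big)=0 .
\]
No term is positive, and every term with $S\neq\{3\}$ is negative. There is such a term, because $y$ has both a gainer and a loser. This is a contradiction.
\end{proof}

Thus the zones and the functions $g_I$ form a zone system $\Z$, and $\rho_q(t)=q\odot t$. We can now prove the representation theorem.

\begin{theorem}\label{th:main}
A solution satisfies translation covariance, responsiveness, strict sharing and outsider consistency if and only if it is the $(\bu,\Z)$-prenucleolus for some utility function $\bu$ and zone system $\Z$. The pair $(\bu,\Z)$ is unique up to applying one increasing homeomorphism to the scale of levels and multiplying each $g_I$ by a positive constant.
\end{theorem}

\begin{proof}
If: This is the content of Propositions \ref{prop:nonempty} and \ref{prop:suff}.

Only if: Let $\bu$ and $\Z$ be as constructed above. Let $x\in\sigma(v)$, and let $x^*\in N^*_{\bu,\Z}(v)$, which exists by Proposition \ref{prop:nonempty}. Suppose that $x^*-x$ is not null, and let $y$ be a rational transfer with the same gainers and losers. By Lemma \ref{lem:pressure}(a),
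\[
P_x(y)>P_{x^*}(y)=P_{x^*}(-y)>P_x(-y).
\]
But Lemma \ref{lem:neutral}, applied to $v-x$, says that $P_x(y)=P_x(-y)$. So $x^*-x$ is null. Both solutions are admissible, hence $\sigma(v)=N^*_{\bu,\Z}(v)$ by Remark \ref{rem:basic}.

Uniqueness: Let $(\bu',\Z')$ give the same solution. For disjoint $S,T$, a game $a$ on $S\cup T$ with feasible family $\{S,T\}$ and $a(S\cup T)=0$ is an equilibrium if and only if
\begin{equation}\label{eq:two}
u_S(a(S))=u_T(a(T)).
\end{equation}
The same holds for $\bu'$, so $u'_S\circ u_S^{-1}=u'_T\circ u_T^{-1}$. Any two coalitions are disjoint from a common third one, so this homeomorphism does not depend on the coalition. We may therefore assume $\bu'=\bu$.

A number $t$ is hard if and only if the levels $(t,t,t,t)$ define an equilibrium on $\B_0$. Hence $\Z$ and $\Z'$ have the same zones. Lemma \ref{lem:special}(b) for $\B_0$ shows that $g'_I\circ g_I^{-1}$ is additive. Being increasing, it is linear.
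\end{proof}

\section{The $\bu$-prenucleolus and characterization sets}\label{sec:char}

A balanced family $\K\subseteq\A^*$ is a \emph{characterization set} of a game $v$ for a solution $\sigma$ if $\sigma(v|_{\K})=\sigma(v)$, where $v|_{\K}$ is the game in which only the members of $\K$ remain feasible.

\begin{theorem}\label{th:char}
For an admissible solution $\sigma$ the following are equivalent.
\begin{enumerate}[(a)]
\item $\sigma$ is the $\bu$-prenucleolus for some utility function $\bu$.
\item Every $n$-player game has a characterization set of at most $2n-2$ coalitions.
\item For some $N$ with $|N|\geq3$, every classical game on $N$ has a characterization set other than $\mathcal{P}^*(N)$.
\item If $v,w$ are games on the same player set and $x\in\sigma(v)\cap\sigma(w)$, then $x\in\sigma(\max\{v,w\})$, where the maximum is taken coalition by coalition.
\end{enumerate}
If these conditions fail, then for every $N$ with $|N|\geq3$ there is a nonempty open set of classical games on $N$ whose only characterization set is $\mathcal{P}^*(N)$.
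\end{theorem}

\begin{proof}
By Theorem \ref{th:main} we have $\sigma=N^*_{\bu,\Z}$.

(a)$\Rightarrow$(b): This extends the bound of \citet{Brune1983} and \citet{ReijniersePotters1998}, and we include the short argument. Let $x\in\sigma(v)$. We build $\K$ in batches, starting from $\K=\emptyset$. Let $L$ be the span of $\chi_N$ and the characteristic vectors of the current $\K$. As long as there is a feasible $S$ with $\chi_S\notin L$, choose one of highest level $t$. By Theorem \ref{th:Kohlberg} and Carath\'eodory's theorem, $-\chi_S$ is congruent modulo $L$ to a positive combination of $j\geq1$ vectors $\chi_T$ that are independent modulo $L$ and have $\ell_T(x)\geq t$. By the choice of $S$ these levels equal $t$. Add $S$ and these coalitions to $\K$. This adds $j+1\leq2j$ coalitions and raises $\dim L$ by $j$.

At the end $|\K|\leq2(n-1)$, and $\K$ has the same null transfers as $\A^*$. A non-null transfer has both a gainer and a loser in the first batch on which it does not vanish, and later batches have no higher level. So $\K$ is balanced and $x\in\sigma(v|_{\K})$. By Remark \ref{rem:basic}, $\sigma(v|_{\K})=\sigma(v)$.

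(b)$\Rightarrow$(c): For $n\geq3$ we have $2n-2<2^n-2$.

(a)$\Rightarrow$(d): A union of balanced families is balanced, so Theorem \ref{th:Kohlberg} applies.

It remains to assume that (a) fails, and to show that (d) fails and the last assertion holds. By Lemma \ref{lem:special}(a) there is a zone $I$. A constant level $t\in I$ defines an equilibrium on $\{\{1\},\{2\},\{3\}\}$ and one on $\{\{1,2\},\{3\}\}$. Their maximum has the constant level $t$ on $\B_0$, and by Lemma \ref{lem:special}(b) it is not an equilibrium. So (d) fails.

Let $n=|N|\geq3$. The weight systems on $\mathcal{P}^*(N)$ form a nonempty open subset of the linear space
\[
\Lambda:=\Big\{f\in\R^{\mathcal{P}^*(N)}\colon\sum_Sf_S\chi_S\in\R\chi_N\Big\},\qquad\dim\Lambda=2^n-1-n .
\]
Call $\K\subsetneq\mathcal{P}^*(N)$ \emph{spanning} if its characteristic vectors and $\chi_N$ span $\R^N$. For such a $\K$, the condition $\sum_{S\in\K}f_S\chi_S\in\R\chi_N$ defines a proper subspace of $\Lambda$. Indeed, for $T\notin\K$ there is an $f\in\Lambda$ supported on $\K\cup\{T\}$ with $f_T=1$, and it violates the condition. Let $\Lambda^\circ$ be the nonempty open set of weight systems outside these finitely many subspaces.

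For $(f,x)\in\Lambda^\circ\times\R^N$ define a classical game by
\[
v(S):=u_S^{-1}(g_I^{-1}(f_S))+x(S),\qquad v(N):=x(N).
\]
By Lemma \ref{lem:special}(b) and Remark \ref{rem:basic}, $\sigma(v)=\{x\}$. So the continuous map $(f,x)\mapsto v$ is injective. Its domain and the space of classical games both have dimension $2^n-1$, hence its image is open by invariance of domain. Suppose that such a game had a characterization set $\K\neq\mathcal{P}^*(N)$. Since $\sigma(v|_{\K})$ is a single point, $\K$ would be spanning. By Lemma \ref{lem:special}(b), $(f_S)_{S\in\K}$ would be a weight system. This contradicts $f\in\Lambda^\circ$.
\end{proof}

In particular, suppose that an admissible solution can dispense with one of the six coalitions in every classical game of three given players. Then it can dispense with all but $2n-2$ coalitions in every game. Theorem \ref{th:char} also characterizes individual solutions.

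\begin{corollary}\label{cor:q}
Let $q(S)>0$ for every coalition $S$. The $q$-prenucleolus, given by $u_S(t)=t/q(S)$, is the only admissible solution that satisfies condition (c) of Theorem \ref{th:char} and, whenever the feasible family is a partition $\{S,T\}$, divides $v(N)-v(S)-v(T)$ between $S$ and $T$ in the ratio $q(S):q(T)$. For constant $q$ this is the prenucleolus.
\end{corollary}

\begin{proof}
The $q$-prenucleolus has these properties. Conversely, such a solution is a $\bu$-prenucleolus. By \eqref{eq:two}, $u_S(tq(S))=u_T(tq(T))$ for all $t$ and all disjoint $S,T$, hence for all $S,T$. So $u_S(t)=h(t/q(S))$ for a single increasing homeomorphism $h$.
\end{proof}

\section{The percapita prenucleolus}\label{sec:pc}

A solution is \emph{anonymous} if it commutes with renaming the players. It is a \emph{core selection} if $\sigma(v)$ is contained in the core $\{x\in I^*(v)\colon e(S,x)\leq0\ \forall S\in\A^*\}$ whenever the core is nonempty. It is \emph{aggregate monotonic} if, whenever $w$ arises from a game $v$ by raising $v(N)$, for every $x\in\sigma(v)$ there is an $x'\in\sigma(w)$ with $x'\geq x$.

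The prenucleolus is not aggregate monotonic \citep{Megiddo1974}, whereas the percapita prenucleolus, given by $u_S(t)=t/|S|$, is. For classical games on a fixed player set this does not single out the percapita weights, since all nearby weights give aggregate monotonic solutions as well \citep{Calleja2020}. On our domain the situation is different. Note that the next theorem assumes nothing about characterization sets.

\begin{theorem}\label{th:pc}
The percapita prenucleolus is the only admissible solution that is anonymous, aggregate monotonic and a core selection.
\end{theorem}

\begin{proof}
The percapita prenucleolus is admissible, anonymous and a core selection. Giving every player the same extra amount lowers all its levels equally. So it is aggregate monotonic by Theorem \ref{th:Kohlberg}.

Conversely, let $\sigma=N^*_{\bu,\Z}$ have the three properties, with $\bu$ constructed in Lemma \ref{lem:scale} from a singleton $S_0$. By anonymity and \eqref{eq:two}, $u_S$ depends only on $k=|S|$. We write $u_k$ for it, and note that $u_1$ is the identity. Fix $t<t'$, and for $k\geq1$ and rational $q>0$ put
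\[
\delta(k,q):=u_k^{-1}(q\odot t')-u_k^{-1}(q\odot t)>0 .
\]

We claim that for every independent family $\Sc$ with positive rational weights $\lambda_S$ there is a vector $z\geq0$ such that
\begin{equation}\label{eq:z}
z(S)=\delta(|S|,\lambda_S)\qquad\text{for all }S\in\Sc .
\end{equation}
Take a completion $\B$ on $N$, and let $a$ and $a'$ be its equilibria \eqref{eq:curve} for $t$ and $t'$. As $\B$ is independent, there is a $z\in\R^N$ with $z(S)=a'(S)-a(S)$ for all $S\in\B$. As $\B$ is balanced, $z(N)>0$. So $a+z$ arises from $a'$ by raising the worth of $N$. We have $0\in\sigma(a')$ and $z\in\sigma(a+z)$. By aggregate monotonicity $z$ becomes nonnegative after adding a null transfer. This proves the claim.

Now take pairwise disjoint coalitions $S_1,\dots,S_m$ of size $k$, each with weight $q$. Take two further players $i,j$, and add the coalitions $T:=S_1\cup\dots\cup S_m\cup\{i\}$ and $\{i,j\}$, each with weight $1$. This family is independent. In \eqref{eq:z} we have $z(T)-\sum_hz(S_h)=z_i$ and $0\leq z_i\leq z_i+z_j$. Therefore
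\[
0\leq\delta(mk+1,1)-m\,\delta(k,q)\leq\delta(2,1).
\]
The same inequalities for $mk$ singletons of weight $1$ read
\[
0\leq\delta(mk+1,1)-mk\,\delta(1,1)\leq\delta(2,1).
\]
Hence $m\,|\delta(k,q)-k\,\delta(1,1)|\leq\delta(2,1)$ for every $m$, that is,
\[
\delta(k,q)=k\,\delta(1,1)=k(t'-t).
\]
This holds for all $t<t'$. Taking $q=1$ gives $u_k^{-1}(t)=kt+c_k$ for some constants $c_k$. Taking $k=1$ and $q=2$ shows that $t\mapsto2\odot t$ is a translation.

Finally, the core of a game with all worths zero consists of the null transfers. So every such game is an equilibrium. By \eqref{eq:two} we get $u_k(0)=u_1(0)=0$, hence $c_k=0$. Applying Lemma \ref{lem:scale} to a completion of two singletons with weights $1$ and $2$ gives $2\odot0=0$. So the translation is the identity, and there are no zones. Thus $\sigma$ is the $\bu$-prenucleolus with $u_S(t)=t/|S|$.
\end{proof}

\section{Four examples}\label{sec:ex}

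Each of the following solutions violates exactly one axiom of Definition \ref{def:axioms}. So none of the axioms can be omitted from Theorem \ref{th:main}.

\begin{example}[Translation covariance]
Halve the worths of all feasible coalitions, keep $v(N)$, and take the prenucleolus. The other three axioms are inherited from the prenucleolus. The two-player zero game has the solution $(0,0)$, but its translate by $(1,0)$ has the solution $(3/4,1/4)$.
\end{example}

\begin{example}[Responsiveness]
Minimize $\sum_{S\in\A^*}e(S,x)^2$ over $I^*(v)$. Translation covariance and outsider consistency are clear. The payoff of $S$ is an affine function of $v(S)$ with slope strictly between $0$ and $1$, so strict sharing holds. The zero game on $\{\{1\},\{2\},\{3\}\}$ has the solution $0$. If $\{1,2\}$ becomes feasible with worth $-1$, then its payoff drops to $-2/5$.
\end{example}

\begin{example}[Strict sharing]
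Minimize $\sum_{S\in\A^*}\log(1+\exp e(S,x))$ over $I^*(v)$. With $g(t)=1/(1+\exp(-t))$, the minimizers are the points where $(g(e(S,x)))_{S\in\A^*}$ is a weight system. Since $g$ is positive and strictly increasing, the other three axioms follow as in Proposition \ref{prop:suff}. On an independent balanced family with $\lambda_T=2\lambda_S$ we always have $g(e(S,x))<1/2$. So the excess of $S$ is bounded from above.
\end{example}

\begin{example}[Outsider consistency]
Take the prenucleolus if $|N|$ is even, and the percapita prenucleolus if $|N|$ is odd. The other three axioms concern one player set at a time. Outsider consistency fails when player $4$ leaves a game with feasible family $\{\{1,2\},\{3\},\{4\}\}$ and nonzero surplus.
\end{example}

\section{Conclusion}

We have determined all solutions of games with restricted cooperation that satisfy translation covariance, responsiveness, strict sharing and outsider consistency. The axioms force the existence of utility functions, and the only remaining freedom is the choice of the zones in which complaints are added up. The $\bu$-prenucleoli are the solutions without zones. They are also the only admissible solutions for which every game has a small characterization set. Adding anonymity, aggregate monotonicity and core selection to the four axioms leaves only the percapita prenucleolus.

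Our proofs use both the variation of the feasible family and the infinite supply of players. We have not determined the solutions that satisfy the axioms for a finite set of potential players, or on classical games alone. Another open problem is to describe the solutions that appear when strict sharing is dropped.

\end{document}
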